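\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}
\usepackage{hyperref}

\newcommand{\Pm}{\mathbb{P}_{\mathcal{M}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LG}{\mathcal{L}_G}
\newcommand{\LnG}{\mathcal{L}_G^n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hZ}{\widehat{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{Sampling First-Order Markov Models under Context-Free Constraints:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rivaud and Pachet stated that a Markov model can be sampled in polynomial time
under the constraint of a weakly ambiguous context-free grammar. Their argument
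computes the normalization constant exactly. We first show that this computation
is \#P-hard when the grammar is part of the input, so that part of their result
is false unless $\mathrm{FP}=\#\mathrm{P}$. We then give a short proof that
sampling is nevertheless tractable, for every context-free grammar and every
first-order Markov model with rational probabilities. It consists of a
cut-and-paste lemma and a telescoping sum, and avoids the second-moment analysis
on which recent approximation schemes rest. A known technique then makes the
sampler exact, in expected polynomial time. The degree of our polynomial is
higher than the one originally announced, and higher than in the fastest known
schemes.
\end{abstract}

\section{Introduction}

A Markov model controls only the local behavior of the sequences it generates.
One way to give them a global form is to condition the model on a hard
constraint, such as membership in a context-free language. If the grammar is
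unambiguous, dynamic programming over parse trees samples the conditioned model.
If it is ambiguous, the same method favors the words that have many parse trees.

The main result of Rivaud and Pachet \cite{RP} is that sampling remains tractable
for \emph{weakly ambiguous} grammars, whose non-terminals generate pairwise
disjoint languages. They support it with a recurrence intended to give the exact
normalization constant in time $O(n^4|G|^5)$, for a grammar $G$ and words of
length $n$. They treat sampling and counting as equivalent, and leave the
differences between the exact and approximate versions of these tasks for later
study.

These differences turn out to matter. Exact normalization is \#P-hard for weakly
ambiguous grammars given as input (Theorem~\ref{thm:hard}). That reading of the
result therefore has no proof unless $\mathrm{FP}=\#\mathrm{P}$. The other three
readings are true, for first-order models with rational probabilities and with no
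hypothesis on ambiguity. We prove that approximate normalization and approximate
sampling (Theorem~\ref{thm:approx}), and also perfect sampling
(Theorem~\ref{thm:perfect}), take expected polynomial time. We do not recover the
time and space exponents announced in \cite{RP}.

Polynomial approximation schemes for ambiguous grammars are already known
\cite{MdC,SM,VE}. Apart from the correction, our contribution is a simpler proof,
contained in Lemmas~\ref{lem:paste} and~\ref{lem:step}. The only probabilistic
estimate in these lemmas is that an empirical frequency over $K$ independent
draws has mean absolute error at most $1/\sqrt K$.

\section{Sampling Markov Sequences from a Context-Free Language}

Gore et al.\ \cite{Gore} sampled words of a given length from any context-free
language, almost uniformly, in quasi-polynomial time. Meel and de Colnet
\cite{MdC} reached polynomial time, and Sun and Meel \cite{SM} lowered the cost
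of approximate counting to degree~5 in $n$. Both papers reuse samples of short
words to build longer ones. They bound the resulting correlations by a sum over
all the sets of subtrees that two parse trees can share. Related weighted
problems are studied in \cite{SMhmm}, for hidden Markov models under automaton
constraints, and in \cite{AMRS}, for exact computation with independent letters.

The simplest earlier proof we know, and the closest to ours, is that of Vatsa and
Eiers \cite{VE}, which also covers weighted counting. They keep an unbiased
weighted list of samples for each non-terminal and interval. They express the
second moment of the total weight as an average over modified runs in which a
whole derivation is planted. They then bound the combined effect of the planted
draws.

Our algorithm is a variant of theirs, and may be viewed as a particle filter on
trees \cite{DC}. The use of one canonical tree per word is taken from \cite{MdC},
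and Lemma~\ref{lem:paste} is a one-node form of the substitution bound proved
there. Telescoping the error over the resampling steps is standard for particle
filters \cite{DM}. The new step is to group the error made at one node according
to the part of the tree outside that node, and to take absolute values. The
resulting bound is linear in the random weights, so it is enough to know their
expectations. Correlations between trees, sets of shared subtrees and planted
runs are no longer needed.

\medskip
Let $G=(\V,\A,R,S)$ be a grammar with non-terminals $\V$, letters $\A$, rules $R$
and initial symbol $S$. As in the recurrences of \cite{RP}, it is in Chomsky
normal form: every rule is $V\to AB$ or $V\to a$. Any context-free grammar can be
put in this form in polynomial time without changing its non-empty words. We
write $\LG(V)$ for the language derived from $V$, and $\LnG=\LG(S)\cap\A^n$.

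\begin{definition}[\cite{RP}]
$G$ is weakly ambiguous when no word is derived from two different non-terminals.
\end{definition}

A first-order Markov model $\mathcal M$ gives the word $x=x_1\dots x_n$ the
probability
\[
\Pm(x)=\prod_{k=1}^n p_k(x_{k-1},x_k).
\]
Here $x_0=a_0$ is an arbitrary fixed letter, $p_1(a,\cdot)$ is the initial law
for every $a$, and $p_2,\dots,p_n$ are transition matrices, which may differ. The
normalization constant and, when $Z>0$, the target law are
\[
Z=\sum_{x\in\LnG}\Pm(x),\qquad \pi(x)=\Pm(x)/Z\quad(x\in\LnG).
\]
We denote the support of $\pi$ by $\Omega$. The input consists of $G$, the length
$n\ge1$ in unary, and the rational numbers $p_k(a,b)$ in binary. Algorithms use
fair coins. A draw from an explicit rational distribution then takes expected
polynomial time, by rejection.

\subsection{Exact normalization is \#P-hard}

The recurrence of \cite{RP} relies on the following assertion: if two parse trees
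split a word at different points, some non-terminal derives the factor between
these points. Weak ambiguity does not imply this. Consider the rules
\begin{gather*}
[abcd]\to[a][bcd]\mid[abc][d],\qquad [abc]\to[ab][c],\qquad [bcd]\to[b][cd],\\
[ab]\to[a][b],\qquad [cd]\to[c][d],\qquad [e]\to e\quad(e=a,b,c,d).
\end{gather*}
Each non-terminal derives only the word that names it, so the grammar is weakly
ambiguous. The word $abcd$ splits as $a\cdot bcd$ and as $abc\cdot d$, but no
non-terminal derives $bc$. The correction term of the recurrence vanishes, and
$abcd$ is counted twice. The next theorem shows that no polynomial algorithm can
replace the recurrence, unless $\mathrm{FP}=\#\mathrm{P}$.

\begin{theorem}\label{thm:hard}
Given $n$ and a weakly ambiguous grammar in Chomsky normal form, computing $Z$
exactly is \#P-hard. This holds even for independent uniform letters from an
alphabet of size three.
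\end{theorem}

\begin{proof}
We pad the falsifying automaton that \cite{RP} uses for unrestricted grammars.
Let $\varphi$ be a 2-CNF formula with clauses $\varphi_1,\dots,\varphi_M$ on
$\ell$ variables. Counting the satisfying assignments of such formulas is
\#P-complete \cite{Val}. Take the letters $0,1,\diamond$ and, for $1\le k\le M$,
$1\le i\le\ell$ and $b\in\{0,1\}$, the rules
\begin{align*}
&B_b\to b,\qquad A_{1,0}\to\diamond,\qquad
 A_{k,0}\to A_{k-1,0}\,A_{1,0}\quad(k\ge2),\\
&A_{k,i}\to A_{k,i-1}\,B_b\quad
 \text{if setting variable $i$ to $b$ makes no literal of $\varphi_k$ true},\\
&S\to A_{M+1-k,0}\,A_{k,\ell}.
\end{align*}
Then $\LG(B_b)=\{b\}$ and $\LG(A_{k,i})\subseteq{\diamond}^k\{0,1\}^i$, while
$\LG(S)$ consists of the words ${\diamond}^{M+1}y$ such that the assignment $y$
falsifies some clause. These languages are pairwise disjoint, and the grammar has
$O(M\ell)$ rules. With $n=M+1+\ell$ and independent uniform letters, $\varphi$
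has exactly $2^\ell-3^nZ$ satisfying assignments.
\end{proof}

\subsection{The approximate case}\label{sec:approx}

\begin{theorem}\label{thm:approx}
Let a context-free grammar, a first-order Markov model with rational
probabilities, a length $n$ with $Z>0$, and a rational $\varepsilon\in(0,1)$ be
given. In expected time polynomial in the input size and in $1/\varepsilon$, one
can produce
\begin{itemize}
\item a number $\hZ\ge0$ such that $\E|\hZ-Z|\le\varepsilon Z$;
\item a word of $\Omega$ whose law is within total variation distance
$\varepsilon$ of $\pi$.
\end{itemize}
\end{theorem}

The proof occupies this subsection. For a function $f$ and a set $J$, we write
$f(J)=\sum_{s\in J}f(s)$.

\paragraph{Boundary letters:}
We handle the Markov dependencies by the classical construction of \cite{BPS}.
An \emph{item} is a tuple $(V,i,j,a,b)$ with $V\in\V$, $0\le i<j\le n$ and
$a,b\in\A$. Take letters $x_i,\dots,x_j$ and a parse tree of the word
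$x_{i+1}\dots x_j$. Its nodes are its occurrences of non-terminals. If a node has
symbol $V$ and covers positions $k+1,\dots,l$, label it with the item
$(V,k,l,x_k,x_l)$. We call the result a \emph{tree}. Its labels are distinct and
determine it, so we identify a tree with its set of items. Replacing a subtree by
any tree with the same root item gives a tree again.

The weight $w_0(t)$ of a tree $t$ is the product of $p_k(a,b)$ over its leaves
$(V,k-1,k,a,b)$. A tree is \emph{complete} if its root has the form
$(S,0,n,a_0,b)$. The complete trees are thus the parse trees of the words of
$\LnG$, and each has the probability of its word as weight.

\paragraph{Minimal trees:}
Number the items $1,\dots,N$ by non-decreasing length $j-i$, where
$N\le n^2|\V||\A|^2$. The \emph{cost} of a set $t$ of items is
$\sum_{u\in t}2^u$, so different sets have different costs. A tree is
\emph{minimal} if it is the cheapest tree with its root and its word. Every
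subtree of a minimal tree is minimal, since otherwise it could be replaced by a
cheaper one. Let $\T$ be the set of complete minimal trees. It contains exactly
one tree for each word of $\LnG$, so $w_0(\T)=Z$.

For an item $u$, let $I_u$ be the set of minimal trees with root $u$. Let $O_u$
be the set of \emph{contexts} obtained by taking a tree of $\T$ that contains $u$
and deleting its subtree at $u$, root included.

\begin{lemma}\label{lem:paste}
For every item $u$, we have
$\displaystyle\sum_{c\in O_u}\sum_{s\in I_u}w_0(c\cup s)\le Z$.
\end{lemma}

\begin{proof}
Each $c\cup s$ is a complete tree, though perhaps not a minimal one. It suffices
to show that different pairs give different words. Suppose that $c\cup s$ and
$c'\cup s'$ have the same word. Then $s$ and $s'$ are minimal with the same root
and word, so $s=s'$. Suppose that $c\ne c'$, and say that $c$ is the cheaper one.
Choose $s''$ with $c'\cup s''\in\T$. Then $c\cup s''$ is a cheaper tree with the
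same root and word, which is a contradiction.
\end{proof}

\paragraph{Resampling:}
We define random weights $w_1,\dots,w_N$ on all trees, minimal or not. Only a few
of these weights will have to be stored. Step $u$ turns $w_{u-1}$ into $w_u$. If
$w_{u-1}(I_u)=0$, it changes nothing. Otherwise it proceeds as follows.
\begin{enumerate}
\item Draw $K$ trees independently from $I_u$, with law
$\rho(s)=w_{u-1}(s)/w_{u-1}(I_u)$. Let $f(s)$ be the fraction of the draws that
are equal to $s$.
\item For each $s\in I_u$ with $\rho(s)>0$, multiply by $f(s)/\rho(s)$ the weight
of every tree that has $s$ as a subtree, including $s$ itself.
\end{enumerate}
A step applies at most one multiplier to a given tree, and this multiplier has
mean $1$ given the earlier steps. Hence
\begin{equation}\label{eq:mean}
\E\,w_u(t)=w_0(t)\qquad\text{for every tree $t$ and every $u$.}
\end{equation}

\begin{lemma}\label{lem:step}
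For every item $u$, we have $\E\,|w_u(\T)-w_{u-1}(\T)|\le Z/\sqrt K$.
\end{lemma}

\begin{proof}
Condition on the steps before $u$. For $c\in O_u$, put
\[
h(c)=\sum_{s\in I_u}w_{u-1}(c\cup s),\qquad
J_c=\{s\in I_u: c\cup s\in\T\}.
\]
Assume first that $w_{u-1}(I_u)>0$. The ancestors of $u$ are numbered after $u$.
So each multiplier applied so far to $c\cup s$ comes from a subtree that lies
entirely in $c$ or entirely in $s$. Thus $w_{u-1}(c\cup s)$ is $w_{u-1}(s)$ times
a factor that does not depend on $s$. It follows that
\[
w_{u-1}(c\cup s)=h(c)\rho(s),\qquad w_u(c\cup s)=h(c)f(s).
\]
Trees that do not contain $u$ keep their weight, so
\[
w_u(\T)-w_{u-1}(\T)=\sum_{c\in O_u}h(c)\,\bigl(f(J_c)-\rho(J_c)\bigr).
\]
The empirical frequency $f(J_c)$ has mean $\rho(J_c)$ and variance at most $1/K$,
so its mean absolute error is at most $1/\sqrt K$. The conditional expectation of
$|w_u(\T)-w_{u-1}(\T)|$ is therefore at most $\sum_c h(c)/\sqrt K$. This also
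holds when $w_{u-1}(I_u)=0$, since nothing changes. Finally,
$\E\sum_c h(c)\le Z$ by \eqref{eq:mean} and Lemma~\ref{lem:paste}.
\end{proof}

\paragraph{Output:}
Take $K=\lceil N^2/\varepsilon^2\rceil$ and $\hZ=w_N(\T)$. Summing
Lemma~\ref{lem:step} over $u$ gives
\[
\E|\hZ-Z|\le NZ/\sqrt K\le\varepsilon Z.
\]
Identify each word of $\LnG$ with its tree in $\T$, and output a word drawn from
the law $\nu=w_N/\hZ$ on $\T$. If $\hZ=0$, let $\nu$ instead be the point mass at
a fixed word of $\Omega$. In both cases $w_N=\hZ\nu$ on $\T$, so \eqref{eq:mean}
gives $\pi(t)=\E[\nu(t)\hZ/Z]$. The output has law $\E\nu$, and
\[
\sum_{t\in\T}\bigl|\E\nu(t)-\pi(t)\bigr|
\le\E\sum_{t\in\T}\nu(t)\,\bigl|1-\hZ/Z\bigr|
=\E\bigl|1-\hZ/Z\bigr|\le\varepsilon .
\]

\paragraph{Complexity:}
After step $u$, at most $K$ trees of $I_u$ have positive weight. We store them
with their weights $w_{u-1}(I_u)f(s)$, which later steps do not change. The lists
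of the items $(S,0,n,a_0,b)$ give $\hZ$ and $\nu$.

To perform step $u$, we need the trees $s\in I_u$ with $w_{u-1}(s)>0$. If $u$ has
length one, there is at most one. Otherwise the left and right subtrees $s',s''$
of $s$ are minimal, and $w_{u-1}(s)=w_{u-1}(s')\,w_{u-1}(s'')$. Both are
therefore stored. We enumerate the at most $n|R||\A|K^2$ choices of a split
point, a rule, a boundary letter and two stored trees, and we keep the
combinations that are minimal. To test minimality, we run the
Cocke--Younger--Kasami parser on the word, recording the least cost for each
non-terminal and interval. This takes $O(n^3|R|)$ operations on integers of
$O(N)$ bits. One Boolean pass over the items finds a complete tree of positive
weight, which supplies the fixed word of $\Omega$.

Let $D$ be a common denominator of the $p_k(a,b)$, for instance the product of
their denominators. By induction, the weights stored at an item of length $\ell$
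are integer multiples of $D^{-\ell}K^{-(2\ell-1)}$, and their sum is at most
$(n|R||\A|)^{\ell-1}$. All numbers thus have polynomially many bits. This proves
Theorem~\ref{thm:approx}. \qed

\medskip
For a fixed grammar and accuracy, the algorithm makes $O(n^{14})$ arithmetic
operations, against $O(n^7)$ for counting words in \cite{VE}.

\subsection{The perfect case}

The remaining error is removed by known general methods: letter-by-letter
generation \cite{JVV}, a Metropolis--Hastings filter \cite{Has}, and the rare
exhaustive correction of G\"obel, Liu, Manurangsi and Pappik \cite{GLMP}. We
include the details for completeness.

\begin{theorem}\label{thm:perfect}
Given a context-free grammar, a first-order Markov model with rational
probabilities and a length $n$ with $Z>0$, one can draw a word with law exactly
$\pi$ in expected time polynomial in the input size. In particular, this holds
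for weakly ambiguous grammars.
\end{theorem}

\paragraph{A random proposal:}
Let $Z(y)$ be the total probability of the words of $\LnG$ that begin with $y$.
The bound on $\hZ$ in Section~\ref{sec:approx} holds for any rationals
$p_k(a,b)\in[0,1]$, and also when $Z=0$. Setting $p_k(a,b)=0$ whenever $k\le|y|$
and $b\ne y_k$, we obtain an estimate $\hZ(y)\ge0$ with
$\E|\hZ(y)-Z(y)|\le Z(y)/(32n^2)$.

Take one independent estimate for each non-empty prefix, computing it only when
it is first needed. These estimates define a random law $q$ on $\A^n$: after the
prefix $y$, choose the letter $b$ with probability $\hZ(yb)/\sum_a\hZ(ya)$, or
uniformly if the sum is zero. Drawing from $q$, or evaluating it at one word,
requires $n|\A|$ estimates.

Fix $x\in\Omega$. With exact values in place of the estimates, the $n$ fractions
that form $q(x)$ would multiply to $\pi(x)$. Each of their $2n$ numerators and
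denominators has mean relative error at most $1/(32n^2)$. By Markov's inequality
and a union bound, with probability at least $3/4$ all these relative errors are
at most $1/(4n)$. In that case
\begin{equation}\label{eq:q}
q(x)\ge\Bigl(1-\frac1{2n}\Bigr)^n\pi(x)\ge\frac{\pi(x)}2 .
\end{equation}

\paragraph{A chain on words:}
From $x\in\Omega$, take a fresh $q$ and draw $z$ from it. If $z\in\Omega$, move
to $z$ with probability $\min\{1,\Pm(z)q(x)/(\Pm(x)q(z))\}$. In all other cases
stay at $x$. For distinct $x,z\in\Omega$, the transition probability is
\[
Q(x,z)=\pi(z)\;\E\min\Bigl\{\frac{q(x)}{\pi(x)},\frac{q(z)}{\pi(z)}\Bigr\},
\]
and for $z=x$ the right-hand side is a lower bound. The expectation is symmetric
in $x$ and $z$, so $\pi$ is stationary. With probability at least $1/2$,
inequality \eqref{eq:q} holds at both $x$ and $z$. Hence $Q(x,z)\ge\pi(z)/4$, and
each step multiplies the total variation distance to $\pi$ by at most $3/4$.
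Starting from the fixed word of $\Omega$, the law $\mu_k$ after $k$ steps
satisfies
\begin{equation}\label{eq:mix}
\mu_k(z)\le\pi(z)+(3/4)^k\qquad(z\in\Omega).
\end{equation}

\paragraph{A rare correction:}
One step of the chain consists of polynomially many draws from explicit rational
distributions and a polynomial amount of deterministic work. Enumerating all
outcomes therefore gives $Q$ in exponential time, and enumerating all words gives
$\pi$. Let $d$ be a polynomial in the input size, large enough that
$\min_\Omega\pi\ge2^{-d}$ and that $\pi$ and $Q$ can be tabulated over a common
denominator in $2^d$ bit operations.

Put $\delta=2^{-3d}$ and $k=10d$. Since $(3/4)^{10}<2^{-4}$, inequality
\eqref{eq:mix} gives $\mu_k\le(1+\delta)\pi$. Consequently
\[
\sigma=\bigl(\pi-(1-\delta)\mu_k\bigr)/\delta
\]
is a probability law. With probability $1-\delta$, run the chain for $k$ steps
and output its state. With probability $\delta$, tabulate $\sigma$ and draw from
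it. The output has law $(1-\delta)\mu_k+\delta\sigma=\pi$.

\paragraph{Complexity:}
The first branch takes expected polynomial time. The second computes $\mu_k$ by
$k$ vector--matrix products. Each makes at most $2^d$ multiplications of an
$O(k2^d)$-bit integer by an $O(2^d)$-bit integer. This costs $O(k^22^{3d})$ bit
operations in all, which also covers forming $\sigma$ and the expected cost of
drawing from it. The second branch has probability $2^{-3d}$, so it adds $O(k^2)$
to the expected time. This proves Theorem~\ref{thm:perfect}. \qed

\section{Conclusion}

When the grammar is part of the input, exact normalization remains \#P-hard under
weak ambiguity. The sampling claim of \cite{RP} is nonetheless true in expected
polynomial time, for rational first-order models and all context-free grammars.
The reason is that resampling at one item moves the total weight by at most
$Z/\sqrt K$ on average, and there are only polynomially many items. We leave open
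whether sampling can be done within the bound $O(n^4|G|^5)$.

\end{document}
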